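# The Capacity of Linear Tensorization for Blind Separation of Multivariate Rational Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Löwner tensorization separates univariate rational sources of total degree $\Delta$ from about $2\Delta$ samples. We determine what any fixed linear tensorization can achieve in $d$ variables, in terms of exact ranks. The capacity of a linear map from data to matrices is the largest rank it produces, divided by the largest rank it assigns to a single first-order source. For $K\le N$ channels and $N$ samples, taken on a cubic grid or at almost any set of points, the optimal capacity is $K^{1-1/d}N^{1/d}$ up to factors depending only on $d$. On such point sets, order $\Delta^d$ samples are necessary and sufficient for two or more generic rational sources to give a block term decomposition with factor matrices of full column rank. For sources that are rational in finitely many given analytic functions, the single-channel capacity at almost all sampling points has order $N^{1/e}$, where $e$ is the transcendence degree of those functions. Among these models, the linear growth of the Löwner method therefore occurs exactly for algebraic curves.**

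***Index Terms*—Blind signal separation, block term decomposition, Löwner matrix, multivariate rational functions, rank methods, tensorization.**

## I. Introduction

Deterministic methods for blind signal separation (BSS) often follow one pattern. Every observed signal is mapped linearly to a matrix, chosen so that a source gives a matrix of low rank. The matrices are stacked, and a decomposition of the resulting tensor reveals the mixing vectors. Hankel matrices serve this purpose for exponential polynomials [2]. Debals, Van Barel and De Lathauwer [1] showed that Löwner matrices do so for rational functions, at arbitrary sampling points and with a number of samples proportional to the total degree of the sources. They presented this as part of a general framework for deterministic BSS.

We ask how far that framework extends. Images and parameter-dependent spectra are functions of several variables, and a univariate source may involve square roots or exponentials. Does an equally efficient tensorization exist for such sources?

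Several candidates are known. Multivariate Löwner matrices have been developed for grids [4], [5], and related matrices are used for scattered data [6], [7]. These works fit a single function through a null space. The separation problem itself also leaves ample room. By a theorem of Domanov and De Lathauwer [8, Theorem 1], $N$ samples generically determine $N-d-2$ sources of the form $1/(\boldsymbol\theta^{\mathrm T}\mathbf t-b)$ in $d$ variables, if the mixing matrix has full column rank.

We show that, on a grid or at almost any set of points, no linear tensorization of the individual channels keeps the ranks of more than $O(dN^{1/d})$ such generic sources additive. The bound holds for matrices of any size and structure, and its order in $N$ is attained. On a grid, the ordinary Löwner matrix of *one line* is therefore optimal up to a factor depending on $d$. We also find the optimal capacity of maps that combine channels, and we classify the rational source models whose capacity grows linearly.

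In algebraic complexity, limits of this kind are called barriers for rank methods [9], [10]. To our knowledge, no bound sublinear in $N$ was known for the present model, and counting parameters gives nothing below $N/(d+1)$. Our proof normalizes the tensorization by a variant of operator scaling [11]. The idea of deriving rank bounds from scaling comes from work on design matrices, see [12]. We combine it with the noncommutative Khintchine inequality [13] and a Calderón–Zygmund type splitting into near and far samples. The matching constructions use Lagrange interpolation and Cauchy kernels on curves, see [14].

Section II states the results. Section III proves the upper bound and Section IV gives the constructions. Section V derives the consequences for separation, and Section VI makes the connection with multivariate Löwner matrices.

### A. Notation

Vectors and matrices are written in bold. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The Hermitian transpose and pseudo-inverse are $\cdot^{\mathrm H}$ and $\cdot^\dagger$. The space of polynomials of total degree at most $j$ is $\Pi_j$. "Generic" means outside a proper algebraic subset, and "almost every" refers to Lebesgue measure. Throughout, $C=3\cdot10^5$. This constant has not been optimized.

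### B. Block Term Decomposition

The method of [1] rests on the following result [3, Theorem 4.1].

**Theorem 1.** *Let $\mathcal T=\sum_{r=1}^R(\mathbf A_r\mathbf B_r^{\mathrm T})\otimes\mathbf m_r$, where $\otimes$ is the outer product. Suppose that $[\mathbf A_1\cdots\mathbf A_R]$ and $[\mathbf B_1\cdots\mathbf B_R]$ have full column rank and that no two $\mathbf m_r$ are proportional. Then this block term decomposition (BTD) is unique up to permutation and scaling.*

Under these conditions the BTD can be computed from a generalized eigenvalue decomposition.

## II. Linear Tensorization and Its Capacity

### A. The Separation Problem

Let $T=\{\mathbf t_1,\dots,\mathbf t_N\}\subset\mathbb C^d$ consist of $N\ge2$ distinct points. We identify a function with its vector of samples. A *source of degree $L\ge1$* is a quotient $p/q$ with $p,q\in\Pi_L$ and $q$ nonzero on $T$. We observe the noise-free mixture

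$$\mathbf X=\mathbf M\mathbf S=\sum\nolimits_{r=1}^R\mathbf m_r\mathbf s_r^{\mathrm T}\in\mathbb C^{K\times N}.$$

An *atom* is a source of the form $a(\mathbf t)=1/(\boldsymbol\theta^{\mathrm T}\mathbf t-b)$. An *elementary term* is a matrix $\mathbf m\mathbf a^{\mathrm T}$, with $\mathbf m\in\mathbb C^K$ and $\mathbf a$ an atom. The atoms span $\mathbb C^N$: choose $\boldsymbol\theta$ with distinct values $\boldsymbol\theta^{\mathrm T}\mathbf t_n$ and use the nonsingularity of Cauchy matrices.

### B. Matricizations

**Definition 1.** *A $K$-channel matricization is a nonzero linear map $\Lambda:\mathbb C^{K\times N}\to\mathbb C^{I\times J}$, with $I$ and $J$ arbitrary. Let $\gamma(\Lambda)$ be the largest rank of $\Lambda(\mathbf X)$ over all $\mathbf X$, and $\rho(\Lambda)$ the largest rank over elementary terms. The capacity of $T$ is*

$$\kappa_K(T)=\sup_\Lambda\ \gamma(\Lambda)/\rho(\Lambda).$$

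The map may depend on $T$, but not on the data. Every unfolding of a linear tensorization of any order is a matricization. So is every Koszul–Young flattening of one, as used in [16].

A generic elementary term has rank $\rho(\Lambda)$. Hence the ranks of $R$ generic terms can be additive only if $R\le\kappa_K(T)$. The square or nearly square univariate Löwner matrix has $\rho=1$ and $\gamma=\lfloor N/2\rfloor$.

Applying a single-channel $\Lambda$ to every row of $\mathbf X$ gives the tensor $\sum_r\Lambda(\mathbf s_r)\otimes\mathbf m_r$.

**Definition 2.** *A single-channel matricization separates $s_1,\dots,s_R$ if the matrices $\Lambda(\mathbf s_r)$ are nonzero and can be written as $\mathbf A_r\mathbf B_r^{\mathrm T}$, with $[\mathbf A_1\cdots\mathbf A_R]$ and $[\mathbf B_1\cdots\mathbf B_R]$ of full column rank.*

In that case Theorem 1 identifies every mixing matrix without proportional columns, including underdetermined ones.

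### C. Main Results

A *grid* is a set $\{1,\dots,\ell\}^d$, so that $N=\ell^d$.

**Theorem 2.** *Let $T$ be a grid or almost any set of $N$ points in $\mathbb R^d$, and let $1\le K\le N$. Then*

$$\frac1{4d}\,K^{1-1/d}N^{1/d}\ \le\ \kappa_K(T)\ \le\ Cd\,K^{1-1/d}N^{1/d}.\tag{1}$$

**Theorem 3.** *Fix $R\ge2$ and degrees $L_1,\dots,L_R$ with sum $\Delta$.*

*(a) For every $T\subset\mathbb C^d$ with $N>(2\Delta)^d$, some matricization separates generic sources of these degrees.*

*(b) Let $T$ be a grid or almost any set of $N$ points in $\mathbb R^d$. If some matricization separates generic sources of these degrees, then $N\ge(\Delta/(2Cd))^d$.*

More generally, let $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_{d'})$ be real-analytic, possibly complex-valued, functions on a connected open set $\Omega\subset\mathbb R^d$. Sources that are rational in $\boldsymbol\varphi$ are rational sources on the point set $\boldsymbol\varphi(T)$. Let $e\ge1$ be the largest number of algebraically independent functions among the $\varphi_i$. Let $D$ be the degree of the projective Zariski closure of $\boldsymbol\varphi(\Omega)$.

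**Theorem 4.** *For almost every set $T$ of $N$ points in $\Omega$,*

$$\tfrac12(N/D)^{1/e}-1\ \le\ \kappa_1(\boldsymbol\varphi(T))\ \le\ Ce\,N^{1/e}.$$

*For such $T$, a matricization that separates $R\ge2$ generic sources of total degree $\Delta$ in $\boldsymbol\varphi$ exists if $N>D(2\Delta)^e$, and only if $N\ge(\Delta/(2Ce))^e$.*

## III. An Upper Bound for All Matricizations

The value of a matricization at an atom is dominated by the samples near the hyperplane $\boldsymbol\theta^{\mathrm T}\mathbf t=b$. Subsection III-A chooses suitable coordinates. Subsection III-B shows that, for a random hyperplane, the contributions of these samples are almost orthogonal, which forces a large rank. The remaining subsections combine the two steps.

### A. Scaling

For a tuple $\mathbf E=(\mathbf E_1,\dots,\mathbf E_K)$ of square matrices, define

$$|||\mathbf E|||=\min\ \tfrac12\Big(\|\mathbf A\|^2+\|\mathbf B\|^2+\sum\nolimits_k\big(\|\mathbf A_k\|^2+\|\mathbf B_k\|^2\big)\Big),\tag{2}$$

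where the minimum is over all representations $\mathbf E_k=\mathbf A\mathbf B_k+\mathbf A_k\mathbf B$ by square matrices. Since $\|\mathbf W\|_*=\min_{\mathbf W=\mathbf{AB}}\frac12(\|\mathbf A\|^2+\|\mathbf B\|^2)$, this is the norm

$$\min_{\mathbf E_k=\mathbf Y_k+\mathbf Z_k}\ \operatorname{tr}\Big(\sum\nolimits_k\mathbf Y_k\mathbf Y_k^{\mathrm H}\Big)^{1/2}+\operatorname{tr}\Big(\sum\nolimits_k\mathbf Z_k^{\mathrm H}\mathbf Z_k\Big)^{1/2}.$$

Let $m_1,\dots,m_K$ be independent and uniform on the unit circle. The Khintchine inequality of Lust-Piquard and Pisier, with the constant from [13, Theorem 2.1 and Remark 2.8], states that

$$\mathbb E\,\Big\|\sum\nolimits_km_k\mathbf E_k\Big\|_*\ \ge\ |||\mathbf E|||/\sqrt2.\tag{3}$$

For $K=1$, (2) is the nuclear norm and (3) is immediate.

**Lemma 1.** *Let $\Lambda$ be a $K$-channel matricization, with $\gamma=\gamma(\Lambda)$ and $\rho=\rho(\Lambda)$. There are $\gamma\times\gamma$ matrices $\mathbf E_{nk}$ such that $\mathbf X\mapsto\sum_{n,k}x_{kn}\mathbf E_{nk}$ has rank at most $\rho$ on elementary terms, and such that*

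$$\mathbf F_n=\sum\nolimits_km_k\mathbf E_{nk},\qquad\mathbf P_n=(\mathbf F_n\mathbf F_n^{\mathrm H})^{1/2},\qquad\mathbf Q_n=(\mathbf F_n^{\mathrm H}\mathbf F_n)^{1/2}$$

*satisfy*

1. *$\mathbb E\sum_n\|\mathbf F_n\|_*\ge\gamma/\sqrt2$;*
2. *$\|\mathbf F_n\|_2\le2\sqrt K$ and $\mathbb E\sum_n\|\mathbf F_n\|^2\le4\gamma$;*
3. *$\mathbb E\|\sum_n\mathbf P_n\|^2\le K\gamma$ and $\mathbb E\|\sum_n\mathbf Q_n\|^2\le K\gamma$.*

*Proof.* Keep a $\gamma\times\gamma$ submatrix of $\Lambda$ that is nonsingular at some $\mathbf X_0$. Consider all maps obtained from it by left and right multiplication with matrices of determinant one, and take the closure of this set. On the closure, the determinant at $\mathbf X_0$ is a nonzero constant, and elementary terms have rank at most $\rho$. The norm $\Phi=\sum_n|||(\mathbf E_{n1},\dots,\mathbf E_{nK})|||$ of the coefficient matrices therefore attains a positive minimum there.

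At a minimizer, take optimal representations $\mathbf E_{nk}=\mathbf A_n\mathbf B_{nk}+\mathbf A_{nk}\mathbf B_n$ and put

$$\mathbf S_A=\sum_n\mathbf A_n\mathbf A_n^{\mathrm H}+\sum_{n,k}\mathbf A_{nk}\mathbf A_{nk}^{\mathrm H},\qquad\mathbf S_B=\sum_n\mathbf B_n^{\mathrm H}\mathbf B_n+\sum_{n,k}\mathbf B_{nk}^{\mathrm H}\mathbf B_{nk}.$$

Then $\Phi=\frac12(\operatorname{tr}\mathbf S_A+\operatorname{tr}\mathbf S_B)$. The two traces are equal, since all left factors may be multiplied by a scalar and all right factors divided by it.

Now multiply all left factors by $\exp(\varepsilon\mathbf H)$, with $\mathbf H$ Hermitian and traceless. By minimality, $\operatorname{tr}\mathbf S_A$ cannot decrease. Differentiation at $\varepsilon=0$ gives $\operatorname{tr}(\mathbf H\mathbf S_A)=0$, so $\mathbf S_A$ is a multiple of the identity. The same holds for $\mathbf S_B$. After a scalar normalization,

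$$\mathbf S_A=\mathbf S_B=\mathbf I,\qquad\Phi=\gamma.\tag{4}$$

Property 1 follows from (3) and (4).

Write $\tilde{\mathbf A}_n=\sum_km_k\mathbf A_{nk}$ and $\tilde{\mathbf B}_n=\sum_km_k\mathbf B_{nk}$, so that $\mathbf F_n=\mathbf A_n\tilde{\mathbf B}_n+\tilde{\mathbf A}_n\mathbf B_n$. The Cauchy–Schwarz inequality gives

$$\tilde{\mathbf A}_n\tilde{\mathbf A}_n^{\mathrm H}\preceq K\sum\nolimits_k\mathbf A_{nk}\mathbf A_{nk}^{\mathrm H},\qquad\tilde{\mathbf B}_n^{\mathrm H}\tilde{\mathbf B}_n\preceq K\sum\nolimits_k\mathbf B_{nk}^{\mathrm H}\mathbf B_{nk}.\tag{5}$$

By (4), $\|\mathbf A_n\|_2\le1$ and $\|\mathbf B_n\|_2\le1$. Hence $\|\mathbf F_n\|_2\le2\sqrt K$, and

$$\mathbb E\sum_n\|\mathbf F_n\|^2=\sum_{n,k}\|\mathbf E_{nk}\|^2\le2\sum_{n,k}\big(\|\mathbf B_{nk}\|^2+\|\mathbf A_{nk}\|^2\big)\le4\gamma.$$

Finally, $\mathbf P_n=\mathbf F_n\mathbf W_n$ with $\mathbf W_n$ unitary. Thus $\sum_n\mathbf P_n$ is the product of the block row with blocks $\mathbf A_n,\tilde{\mathbf A}_n$ and the block column with blocks $\tilde{\mathbf B}_n\mathbf W_n,\mathbf B_n\mathbf W_n$. By (4) and (5), the row has spectral norm at most $\sqrt K$. The column has expected squared Frobenius norm $\operatorname{tr}\mathbf S_B=\gamma$. This proves the first half of property 3, and the second half is symmetric. □

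### B. The Rank of a Sum of Simple Poles

Let $T\subset\mathbb R^d$, and let $\boldsymbol\theta$ be a standard Gaussian vector in $\mathbb R^d$. Define the width and the separation of $T$ by

$$w=\mathbb E\Big(\max_n\boldsymbol\theta^{\mathrm T}\mathbf t_n-\min_n\boldsymbol\theta^{\mathrm T}\mathbf t_n\Big),\qquad\delta=\min_{n\ne n'}\|\mathbf t_n-\mathbf t_{n'}\|.$$

**Lemma 2.** *Let $\mathbf F_1,\dots,\mathbf F_N$ be fixed matrices of spectral norm at most $\bar\sigma$. Suppose that*

$$\mathbf G=\sum_n\frac{\mathbf F_n}{\boldsymbol\theta^{\mathrm T}\mathbf t_n-b}$$

*has rank at most $\rho$ for all real $\boldsymbol\theta,b$ for which it is defined. With $\mathbf P_n,\mathbf Q_n$ as in Lemma 1, put*

$$\nu=\sum_n\|\mathbf F_n\|_*,\qquad\mathcal E=\sum_{n\ne n'}\frac{\operatorname{tr}(\mathbf P_n\mathbf P_{n'})+\operatorname{tr}(\mathbf Q_n\mathbf Q_{n'})}{\|\mathbf t_n-\mathbf t_{n'}\|}.$$

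*Then, for every $h>0$,*

$$\frac{h\nu}8\ \le\ \rho\Big(w+\frac{h\bar\sigma}4\Big)+7h^2\mathcal E.\tag{6}$$

*Proof.* List the nonzero terms $\sigma_i\mathbf u_i\mathbf v_i^{\mathrm H}$ of the singular value decompositions of all the $\mathbf F_n$. Let $n(i)$ be the sample to which term $i$ belongs. Put $x_i=\boldsymbol\theta^{\mathrm T}\mathbf t_{n(i)}$ and $\delta_{ij}=\|\mathbf t_{n(i)}-\mathbf t_{n(j)}\|$. Distinct terms of the same sample have orthogonal singular vectors. Moreover, $\sum_i\sigma_i=\nu$ and

$$\sum_{n(i)\ne n(j)}\frac{\sigma_i\sigma_j}{\delta_{ij}}\big(|\mathbf u_i^{\mathrm H}\mathbf u_j|^2+|\mathbf v_i^{\mathrm H}\mathbf v_j|^2\big)=\mathcal E.\tag{7}$$

For a function $Y$ of $(\boldsymbol\theta,b)$, write $\langle Y\rangle=\mathbb E\int_{\mathbb R}Y\,db$. Define

$$S=\{i:|x_i-b|\le h\sigma_i\},\qquad S_0=\{i:|x_i-b|\le h\sigma_i/8\}.$$

Then $\langle|S_0|\rangle=h\nu/4$. Split $\mathbf G=\mathbf U\mathbf D\mathbf V^{\mathrm H}+\mathbf G_{\mathrm{far}}$. Here $\mathbf U$ and $\mathbf V$ have the columns $\mathbf u_i$ and $\mathbf v_i$ for $i\in S$, and $\mathbf D=\operatorname{diag}(\sigma_i/(x_i-b))_{i\in S}$.

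*Step 1: the near terms are almost orthogonal.* Put

$$\Theta=\|\mathbf U^{\mathrm H}\mathbf U-\mathbf I\|^2+\|\mathbf V^{\mathrm H}\mathbf V-\mathbf I\|^2.$$

Suppose $n(i)\ne n(j)$. The length of $\{b:i,j\in S\}$ is a function of $x_i-x_j$, and the integral of this function is $4h^2\sigma_i\sigma_j$. The density of $x_i-x_j$ is at most $1/(\sqrt{2\pi}\,\delta_{ij})$. Hence (7) gives

$$\langle\Theta\rangle\le4h^2\mathcal E/\sqrt{2\pi}.\tag{8}$$

*Step 2: the far terms are small.* Let $k_i(x)=1/x$ for $|x|>h\sigma_i$, and $k_i(x)=0$ otherwise. Then

$$\mathbf G_{\mathrm{far}}=\sum\nolimits_i\sigma_ik_i(x_i-b)\,\mathbf u_i\mathbf v_i^{\mathrm H}.$$

We have $\int k_i^2=2/(h\sigma_i)$. The Fourier transform satisfies

$$|\hat k_i(\omega)|=2\Big|\int_{h\sigma_i|\omega|}^\infty\frac{\sin y}y\,dy\Big|\le\pi.$$

For $n(i)\ne n(j)$, apply Plancherel's identity in $b$ and then average over $\boldsymbol\theta$. The product $\hat k_i\hat k_j$ is integrable, so the order may be exchanged, and

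$$\big|\langle k_i(x_i-b)k_j(x_j-b)\rangle\big|\le\frac1{2\pi}\int|\hat k_i\hat k_j|\exp\big(-\omega^2\delta_{ij}^2/2\big)\,d\omega\le\frac{\pi^2}{\sqrt{2\pi}\,\delta_{ij}}.$$

Expand $\|\mathbf G_{\mathrm{far}}\|^2$, and bound each product $|\mathbf u_i^{\mathrm H}\mathbf u_j||\mathbf v_i^{\mathrm H}\mathbf v_j|$ by half the sum of the squares. With (7), this gives

$$\langle\|\mathbf G_{\mathrm{far}}\|^2\rangle\le\frac{2\nu}h+\frac{\pi^2\mathcal E}{2\sqrt{2\pi}}.\tag{9}$$

*Step 3: a dimension count.* Fix $(\boldsymbol\theta,b)$ for which $\mathbf G$ is defined and $S_0\neq\emptyset$. Let $\mathcal U$ and $\mathcal V$ be the spans of the eigenvectors of $\mathbf U^{\mathrm H}\mathbf U$ and $\mathbf V^{\mathrm H}\mathbf V$ with eigenvalues at least $1/2$. Their codimensions add up to at most $4\Theta$.

For $\mathbf y\in\mathcal V$, the vector $\mathbf z=(\mathbf V^{\mathrm H})^\dagger\mathbf y$ satisfies $\mathbf V^{\mathrm H}\mathbf z=\mathbf y$ and $\|\mathbf z\|\le\sqrt2\|\mathbf y\|$. Consider the vectors $\mathbf y\in\mathcal V$ that are supported on $S_0$ and satisfy $\mathbf D\mathbf y\in\mathcal U$ and $\mathbf G\mathbf z=\mathbf 0$. They form a space of dimension at least $|S_0|-4\Theta-\rho$. On this space,

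$$\|\mathbf G_{\mathrm{far}}\mathbf z\|=\|\mathbf U\mathbf D\mathbf y\|\ge\frac{\|\mathbf D\mathbf y\|}{\sqrt2}\ge\frac{8\|\mathbf y\|}{\sqrt2\,h}\ge\frac4h\|\mathbf z\|.$$

The map $\mathbf y\mapsto\mathbf z$ is injective, so $\mathbf G_{\mathrm{far}}$ has at least $|S_0|-4\Theta-\rho$ singular values of size $4/h$ or more. Therefore, whether or not $S_0$ is empty,

$$|S_0|\le\rho\,\mathbf 1_{S_0\ne\emptyset}+4\Theta+\frac{h^2}{16}\|\mathbf G_{\mathrm{far}}\|^2.\tag{10}$$

If $S_0\ne\emptyset$, then $b$ lies within $h\bar\sigma/8$ of $[\min_i x_i,\max_i x_i]$. Applying $\langle\cdot\rangle$ to (10) and using (8) and (9), we obtain

$$\frac{h\nu}4\le\rho\Big(w+\frac{h\bar\sigma}4\Big)+\frac{h\nu}8+\frac{16+\pi^2/32}{\sqrt{2\pi}}\,h^2\mathcal E.$$

The last coefficient is less than $7$. □

### C. Separated Sampling Points

**Theorem 5.** *For every $T\subset\mathbb R^d$ with $d\ge2$, and every $K\ge1$,*

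$$\kappa_K(T)\le C\,K^{1-1/d}\,w/\delta.$$

*Proof.* Take a matricization and the random matrices $\mathbf F_n$ of Lemma 1. Put $\eta=K^{1-1/d}/\delta$ and $r=\delta K^{1/d}/3$. We first bound $\mathbb E\,\mathcal E$.

All traces in $\mathcal E$ are nonnegative. The pairs at distance at least $r$ therefore contribute at most $(\|\sum_n\mathbf P_n\|^2+\|\sum_n\mathbf Q_n\|^2)/r$. By property 3, the expectation of this is at most $6\eta\gamma$.

The open balls of radius $\delta/2$ around the samples are disjoint. Comparing volumes shows that the $j$th nearest neighbor of a sample is at distance greater than $\delta j^{1/d}/3$. A sample thus has fewer than $K$ neighbors at distance less than $r$. Their reciprocal distances sum to at most

$$\frac3\delta\sum_{j=1}^Kj^{-1/d}\le6\eta.$$

The numerator in $\mathcal E$ is at most $\|\mathbf F_n\|^2+\|\mathbf F_{n'}\|^2$. These pairs therefore contribute at most $12\eta\sum_n\|\mathbf F_n\|^2$. By property 2, we conclude that $\mathbb E\,\mathcal E\le54\eta\gamma$.

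Lemma 2 applies for each $\mathbf m$, with $\bar\sigma=2\sqrt K$. Taking expectations in (6) and using property 1 gives

$$\frac{h\gamma}{12}\le\rho\Big(w+\frac{h\sqrt K}2\Big)+378\,h^2\eta\gamma.$$

For $h=1/(9072\eta)$, the last term equals $h\gamma/24$. Hence $\gamma/\rho\le217728\,\eta w+12\sqrt K$. Since $w\ge\delta\sqrt{2/\pi}$ and $\sqrt K\le K^{1-1/d}$, this is at most $C\eta w$. □

### D. Almost All Sampling Points

Random samples need not be well separated. Rank conditions are algebraic, however, so the bound carries over.

**Corollary 1.** *The upper bound in (1) holds for grids. It also holds for all $T\in(\mathbb C^d)^N$ outside a countable union of proper algebraic subsets, and hence for almost every real $T$.*

*Proof.* The atoms contain a basis of $\mathbb C^N$, so every $\mathbf X$ is a sum of $N$ elementary terms. Thus $\kappa_K(T)\le N$, which settles $d=1$.

Let $d\ge2$ and $\ell=\lceil N^{1/d}\rceil$. A set in an axis-parallel cube of side $s$ has $w\le s\,\mathbb E\sum_i|\theta_i|\le sd$. Since $\ell-1<N^{1/d}$, any $N$ points of $\{1,\dots,\ell\}^d$ satisfy $w/\delta<dN^{1/d}$. So do all sufficiently small real perturbations of them. Theorem 5 proves the bound for this nonempty open set of real tuples, and in particular for grids.

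Now fix positive integers $\gamma,\rho$ whose ratio exceeds the bound. Let $\mathcal Z$ be the set of tuples of distinct points that admit a $\gamma\times\gamma$ matricization which is nonsingular at some $\mathbf X_0$ and has rank at most $\rho$ on elementary terms. The rank condition says that all minors of order $\rho+1$ of

$$\sum_{n,k}m_k\mathbf E_{nk}\prod_{n'\ne n}(\boldsymbol\theta^{\mathrm T}\mathbf t_{n'}-b)$$

vanish identically in $(\mathbf m,\boldsymbol\theta,b)$. These are polynomial equations in $T$ and the $\mathbf E_{nk}$. By Chevalley's theorem on projections, $\mathcal Z$ is constructible.

If $\mathcal Z$ were Zariski dense, it would contain a nonempty Zariski open set. It would then meet the open set of real tuples above, which is impossible. So $\mathcal Z$ lies in a proper algebraic subset. There are countably many pairs $(\gamma,\rho)$. □

## IV. Matricizations of Optimal Order

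### A. Löwner Matrices With Lagrange Weights

A set $Y$ is *unisolvent* for $\Pi_j$ if all data on $Y$ have a unique interpolant in $\Pi_j$. For such a set $Y\subset T$, let $l_{\mathbf y}$ be the Lagrange polynomials, and define

$$\mathbf L(f)=\big[(f(\mathbf x)-f(\mathbf y))\,l_{\mathbf y}(\mathbf x)\big]_{\mathbf x\in T\setminus Y,\ \mathbf y\in Y}.\tag{11}$$

For $d=1$, this is the Löwner matrix up to diagonal scalings. In general it is a form of the linearized rational interpolation matrix, see [7].

**Proposition 1.** *If $T$ contains $K+1$ disjoint sets that are unisolvent for $\Pi_j$, then $\kappa_K(T)\ge K(j+d)/d$.*

*Proof.* Call the sets $Y,Y_1,\dots,Y_K$. For data with rows $f_1,\dots,f_K$, put $\Lambda(\mathbf X)=[\mathbf L(f_1)\cdots\mathbf L(f_K)]$.

For $g\in\Pi_j$, the vector $\mathbf L(f)\,g|_Y$ lists the errors made by interpolating $fg$ from $Y$. If $f=1/q$ is an atom, these errors vanish for $g\in q\Pi_{j-1}$. Hence

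$$\rho(\Lambda)\le\dim\Pi_j-\dim\Pi_{j-1}=\binom{j+d-1}{d-1}.$$

If $f_k$ is the indicator function of $Y_k$, the rows of $\mathbf L(f_k)$ indexed by $Y_k$ form a nonsingular matrix, and its other rows vanish. Hence $\gamma(\Lambda)=K\binom{j+d}d$. □

*Proof of Theorem 2.* The upper bound is Corollary 1. For the lower bound, put $s=\lfloor K^{1/d}\rfloor+1$. Then $s^d\ge K+1$ and $s\le2K^{1/d}$.

If $N^{1/d}<s$, use $\Lambda(\mathbf X)=\mathbf X$. Its ratio is $K\ge\frac12K^{1-1/d}N^{1/d}$.

Otherwise, put $j+1=\lfloor N^{1/d}/s\rfloor\ge\frac14(N/K)^{1/d}$. A grid contains $s^d$ disjoint subgrids of side $j+1$, and each contains a unisolvent set for $\Pi_j$. For almost every $T$, all subsets of size $\dim\Pi_j\le(j+1)^d$ are unisolvent, and there is room for $K+1$ disjoint ones. Proposition 1 gives the claim in both cases. □

### B. Löwner Matrices on a Curve

A large ratio $\gamma/\rho$ does not by itself give the full column ranks in Definition 2. To obtain them, we find a curve that contains many samples relative to its degree. Its existence follows from the standard volume bound for Seshadri constants [15, Section 5.1], whose short argument we include.

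**Theorem 6.** *Let $V\subset\mathbb P^{d'}$ be an irreducible variety of dimension $e\ge1$ and degree $D$. Let $T\subset V\cap\mathbb C^{d'}$ consist of $N>D(2\Delta)^e$ smooth points of $V$, where $\Delta\ge1$ is an integer. There are an integer $c\ge1$ and a single-channel matricization $\Lambda$ with the following properties.*

1. *Every atom has rank at most $c$.*
2. *If $L_1+\dots+L_R=\Delta$, then $\Lambda$ separates generic sources of degrees $L_r$, and $\operatorname{rank}\Lambda(\mathbf s_r)=cL_r$.*

*In particular, $\kappa_1(T)\ge\Delta$.*

*Proof.* Blow up $V$ at $T$. Let $E_n$ be the exceptional divisors and $H$ the hyperplane class. Then

$$\Big(2\Delta H-\sum\nolimits_nE_n\Big)^e=D(2\Delta)^e-N<0.$$

By Kleiman's theorem [15, Section 1.4], a divisor of nonnegative degree on every curve has nonnegative top self-intersection. So this divisor has negative degree on some irreducible curve. That curve lies in no $E_n$, because the divisor has positive degree on curves in $E_n$.

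Let $\Gamma$ be the normalization of the curve, $g$ its genus, and $c\ge1$ the degree of $H$ on $\Gamma$. The $E_n$ pull back to disjoint effective divisors $Z_n$, some of which may be zero. Their sum $Z$ has $\deg Z>2\Delta c$.

A general line bundle of degree at most $g-1$ has no nonzero sections. We may therefore choose $\mathcal N$ of degree $g-1$ with

$$H^0(\mathcal N)=H^1(\mathcal N)=0,\qquad H^0(\mathcal N(2\Delta H-Z))=0.\tag{12}$$

Put $\mathcal L=\mathcal N(\Delta H)$. A vector $\mathbf f\in\mathbb C^N$ acts on $H^0(\mathcal L|_Z)$ by multiplying the part on $Z_n$ by $f_n$. Define $\Lambda(\mathbf f)$ as the matrix, in fixed bases, of

$$H^0(\mathcal L)\longrightarrow H^0(\mathcal L|_Z)\xrightarrow{\ \mathbf f\ }H^0(\mathcal L|_Z)\xrightarrow{\ \partial_Z\ }H^1(\mathcal L(-Z)),$$

where $\partial_Z$ is the connecting homomorphism. This is linear in $\mathbf f$.

A source $s$ pulls back to a meromorphic function on $\Gamma$, whose pole divisor $P$ is disjoint from $Z$. It equals the constant $s(\mathbf t_n)$ on $Z_n$, including multiplicities, because $s-s(\mathbf t_n)$ lies in the maximal ideal of $\mathbf t_n$. Consider the exact sequence

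$$0\to\mathcal L(-Z)\to\mathcal L(P)\to\mathcal L|_Z\oplus\mathcal L(P)|_P\to0.$$

For $\xi\in H^0(\mathcal L)$, the product $s\xi$ is a global section of $\mathcal L(P)$. Hence $\partial_Z(s\xi|_Z)+\partial_P(s\xi|_P)=0$. This shows that $\Lambda(\mathbf s)$ factors as

$$H^0(\mathcal L)\longrightarrow H^0(\mathcal L|_P)\xrightarrow{\ s\ }H^0(\mathcal L(P)|_P)\xrightarrow{\ -\partial_P\ }H^1(\mathcal L(-Z)).\tag{13}$$

The middle map is an isomorphism between spaces of dimension $\deg P$. An atom has $\deg P\le c$, which proves property 1.

For generic sources, the homogenized numerators and denominators have pairwise disjoint zeros on $\Gamma$. The pole divisors $P_r$ are then disjoint and linearly equivalent to $L_rH$. Put $P=\sum_rP_r$, so that $P$ is equivalent to $\Delta H$.

The joint restriction $H^0(\mathcal L)\to\bigoplus_rH^0(\mathcal L|_{P_r})$ is surjective, since $H^1(\mathcal L(-P))=H^1(\mathcal N)=0$. The joint connecting map on $\bigoplus_rH^0(\mathcal L(P_r)|_{P_r})$ is injective, since its kernel is the image of $H^0(\mathcal L(P-Z))$, which vanishes by (12). In view of (13), these are the two rank conditions in Definition 2, with $\operatorname{rank}\Lambda(\mathbf s_r)=\deg P_r=cL_r$.

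Finally, taking $R=1$ gives $\gamma(\Lambda)\ge c\Delta$. □

## V. Consequences for Blind Separation

### A. The Number of Samples

We use the following elementary fact. Let $\mathbf G'$ be the map from the kernel of $\mathbf F$ to its cokernel that is induced by $\mathbf G$. Then, for small $\varepsilon\ne0$,

$$\operatorname{rank}(\mathbf F+\varepsilon\mathbf G)\ge\operatorname{rank}\mathbf F+\operatorname{rank}\mathbf G'.\tag{14}$$

Indeed, in bases adapted to $\mathbf F$, the Schur complement is $\varepsilon\mathbf G'+O(\varepsilon^2)$.

*Proof of Theorem 3.* Part (a) is Theorem 6 with $V=\mathbb P^d$.

For (b), put $\bar\kappa=CdN^{1/d}$, so that $\kappa_1(T)\le\bar\kappa$. Let $\Lambda$ be the given matricization and $\gamma=\gamma(\Lambda)$. Let $\rho_L$ be its largest rank on linear combinations of $L$ atoms, with $\rho_0=0$.

Suppose that $\rho_L<\gamma/4$, and let $\mathbf f$ attain $\rho_L$. Passing to the kernel and cokernel of $\Lambda(\mathbf f)$ defines a new matricization $\Lambda'$, with $\gamma(\Lambda')\ge\gamma-2\rho_L>\gamma/2$. Some atom has rank at least $\gamma/(2\bar\kappa)$ under $\Lambda'$. By (14), $\rho_{L+1}\ge\rho_L+\gamma/(2\bar\kappa)$. Induction gives

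$$\rho_L\ge\min\Big(\frac\gamma4,\ \frac{L\gamma}{2\bar\kappa}\Big).\tag{15}$$

A combination of $L$ atoms is a source of degree $L$. Hence a generic source of that degree has rank at least $\rho_L$. Separation implies

$$\sum\nolimits_r\operatorname{rank}\Lambda(\mathbf s_r)=\operatorname{rank}\Lambda\Big(\sum\nolimits_r\mathbf s_r\Big)\le\gamma.\tag{16}$$

Polynomials of degree $d(\lceil N^{1/d}\rceil-1)$ interpolate arbitrary data on any $N$ points of the grid of side $\lceil N^{1/d}\rceil$. They therefore do so on almost every $T$ as well. If some $L_r\ge dN^{1/d}$, that source alone would have rank $\gamma$. This contradicts (16), since $R\ge2$ and all ranks are positive.

Thus every $L_r\le\bar\kappa/2$. Now (15) and (16) give $\Delta\gamma/(2\bar\kappa)\le\gamma$, that is, $\Delta\le2CdN^{1/d}$. □

### B. Source Models With Linear Capacity

*Proof of Theorem 4.* The analytic functions on $\Omega$ form an integral domain. So the projective Zariski closure $V$ of $\boldsymbol\varphi(\Omega)$ is irreducible, and it has dimension $e$. A nonzero analytic function vanishes only on a null set. Hence, for almost every $T$, the points $\boldsymbol\varphi(\mathbf t_n)$ are distinct smooth points of $V$. Theorem 6 gives the sufficient condition. It also gives the lower bound on the capacity, by taking the largest integer $\Delta<\frac12(N/D)^{1/e}$.

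Next, let $\boldsymbol\psi$ consist of $e$ algebraically independent components of $\boldsymbol\varphi$. Every atom in $\boldsymbol\psi$ is an atom in $\boldsymbol\varphi$, so $\kappa_1(\boldsymbol\varphi(T))\le\kappa_1(\boldsymbol\psi(T))$ whenever the points $\boldsymbol\psi(\mathbf t_n)$ are distinct.

The set $\boldsymbol\psi(\Omega)^N$ is Zariski dense in $(\mathbb C^e)^N$. Every proper algebraic subset therefore has a null preimage in $\Omega^N$. Corollary 1 gives the upper bound for almost every $T$. For the same reason, polynomials in $\boldsymbol\psi$ of degree less than $eN^{1/e}$ interpolate arbitrary data on almost every $T$. The proof of Theorem 3(b) uses only these two facts. It therefore applies with $\bar\kappa=CeN^{1/e}$ and gives the necessary condition. □

For example, sources that are rational in $t$ and $\sqrt{1+t^4}$ have $e=1$. At almost all sampling times they can be separated from $O(\Delta)$ samples. Sources that are rational in $t$ and $\exp(t)$ have $e=2$. They require order $\Delta^2$ samples for separation in the sense of Definition 2, although they depend on one variable.

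## VI. Connection With Multivariate Löwner Matrices

### A. A Small Constant for Weighted Löwner Matrices

Because $C$ is large, Theorem 2 mainly describes growth rates. A much smaller constant is available for maps of the form

$$\mathbf L(f)=\big[w_{ij}\,(f(\mathbf x_i)-f(\mathbf y_j))\big],\qquad\mathbf x_i,\mathbf y_j\in T,\tag{17}$$

where the weights are arbitrary and points may be repeated. This class contains (11) and the matrices of [1], [4], [5].

**Proposition 2.** *Let $T\subset\mathbb C^d$ be any set on which $\Pi_k$ interpolates arbitrary data. Every nonzero map (17) satisfies $\gamma\le2k\rho$. On a grid of side $\ell$, this gives $\gamma/\rho\le2d(\ell-1)$.*

*Proof.* Let $q\in\Pi_1$ be nonzero on $T$. The matrices $\mathbf L(q)$ and $\mathbf L(1/q)$ differ by nonsingular diagonal scalings. By continuity, $\operatorname{rank}\mathbf L(q)\le\rho$ for all $q\in\Pi_1$. Choose $q_0\in\Pi_1$ of largest rank. By (14), every $\mathbf L(q)$ maps the kernel of $\mathbf L(q_0)$ into its range, as in [17].

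Apply (17) blockwise to matrix-valued functions. If $\mathbf Q$ is an $s\times s$ matrix with entries in $\Pi_1$, then $\mathbf L(\mathbf Q)$ maps a subspace of codimension at most $\rho s$ into one of dimension at most $\rho s$. Its rank is therefore at most $2\rho s$. The identity

$$\mathbf L(\mathbf F\mathbf G)=\operatorname{diag}(\mathbf F(\mathbf x_i))\,\mathbf L(\mathbf G)+\mathbf L(\mathbf F)\operatorname{diag}(\mathbf G(\mathbf y_j))$$

then gives $\operatorname{rank}\mathbf L(\mathbf Q^k)\le2k\rho s$.

Every $f\in\Pi_k$ satisfies $f\mathbf I=\mathbf Q^k$ for some such $\mathbf Q$, by the generalized Clifford construction [18]. To see this, write $f=\sum_{l=1}^uf_l$, with each $f_l$ a product of $k$ elements of $\Pi_1$. Let $\mathbf C_l$ be the $k\times k$ cyclic shift weighted by these factors, so that $\mathbf C_l^k=f_l\mathbf I$. Let $\mathbf W=\operatorname{diag}(1,\zeta,\dots,\zeta^{k-1})$, with $\zeta$ a primitive $k$th root of unity. The Kronecker products

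$$\mathbf Q_l=\mathbf W^{\otimes(l-1)}\otimes\mathbf C_l\otimes\mathbf I^{\otimes(u-l)}$$

satisfy $\mathbf Q_{l'}\mathbf Q_l=\zeta\,\mathbf Q_l\mathbf Q_{l'}$ for $l<l'$. The binomial theorem for $\zeta$-commuting matrices gives $(\sum_l\mathbf Q_l)^k=\sum_l\mathbf Q_l^k=f\mathbf I$.

It follows that $s\operatorname{rank}\mathbf L(f)\le2k\rho s$. Every sample vector comes from some $f\in\Pi_k$. □

### B. Scope of the Bounds

The results concern exact ranks. These do not change if the parameters of the atoms are confined to a nonempty open set, for instance by keeping the poles away from the samples. Numerical ranks may be much smaller in that case, and we do not bound them.

The necessary conditions concern the full column ranks in Theorem 1. A BTD may be unique without them, and nonlinear operations on the data are not restricted. Special source families, such as products of univariate rational functions on a grid, are also not covered.

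On the constructive side, Proposition 1 bounds the rank ratio and is not a separation algorithm. Theorem 6 proves that a suitable curve exists, but gives no procedure for finding it. On a grid of side $\ell\ge2\Delta$, one can use a coordinate line with the Löwner matrix of [1].

## VII. Conclusion

We have determined, up to factors depending on the dimension, the capacity of linear tensorization for rational sources on grids and at almost all sampling points. With $K\le N$ channels it is $K^{1-1/d}N^{1/d}$. Separation of generic sources through a BTD with factors of full column rank accordingly takes order $\Delta^d$ samples. For sources that are rational in given analytic functions, the exponent is the transcendence degree of those functions. Within this class, the sample efficiency of the Löwner method extends to all algebraic curves and to no model of higher dimension.
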